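# Blocking Bandits with Subadditive Rewards: A Tight $\sqrt{\log\log k}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial blocking bandits, a player repeatedly plays a set of arms, and each played arm is then unavailable for a random time. Constant approximations are known for linear rewards under hereditary constraints, while complementarities between arms make the problem intractable. We determine what happens for the whole class of complement-free (subadditive) rewards. When arms never return, this class admits a $1/2$-approximation and a constant-factor prophet inequality. We show that no constant guarantee of either kind survives when arms return. If rewards and delays may vary with time, the best ratio attainable for $k$ arms with polynomially many demand queries is $\Theta(1/\sqrt{\log\log k})$. An efficient online algorithm attains this ratio under arbitrarily correlated stochastic delays, and the matching impossibility holds for offline deterministic instances. Moreover, every constant ratio is NP-hard, and no online policy is constant-competitive against a prophet. For stationary instances, in contrast, we give an asymptotic $1/6$-approximation, and a UCB variant with $\tilde O(\sqrt T)$ approximate regret.

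## 1 Introduction

Blocking bandits (Basu et al., 2019) model actions that cannot be repeated immediately, such as dispatching a vehicle or renting out a machine. Atsidakou et al. (2021) allowed sets of arms and stochastic delays, and asked which conditions make the problem approximable. For linear rewards, greedy is an asymptotic $1/2$-approximation when the feasible family is hereditary. Without heredity, a ratio of $k^{-1/2+\epsilon}$ is NP-hard.

That hardness comes from complementarity: the edges of a path are worthless unless all of them are available. This suggests that the true condition for a constant ratio is *subadditivity* of the reward. The evidence from items that are used only once is strong. There, subadditivity suffices offline (Feige, 2009), online (Correa & Cristi, 2023), and online in polynomial time (MacRury et al., 2026).

We show that the suggestion is true for stationary instances and false in general, and we determine the exact order of the loss.

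### 1.1 Central Challenges and Main Contributions

**Model.** Each round has a random context, which specifies a monotone subadditive reward function and a joint distribution of delays. The player sees the context and plays any set of available arms. Rewards are accessed through value and demand queries. An instance is *stationary* if all rounds have the same context distribution.

**Challenge: Inapproximability.** An arm that is blocked for a long time conflicts with many short plays that do not conflict with each other. For linear rewards this is harmless, because only the marginal availability of each arm matters. A subadditive reward depends on the joint availability of all arms.

**Contribution 1:** We show that nested blocking intervals force even an offline scheduler to commit to arms before it knows what they will be needed for. No algorithm with polynomially many queries has a ratio better than $O(1/\sqrt{\log\log k})$ (Theorem 1). Every constant ratio is NP-hard (Theorem 2). No constant-factor prophet inequality exists, regardless of computation (Theorem 3).

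**Challenge: Rounding.** Rounding each arm separately guarantees only $\Omega(1/\log k)$. To do better, one couples a few executions of the algorithm so that together they play *every* arm of a requested set. Here the coupling must survive delays that are correlated across arms, and that are never observed for unplayed arms.

**Contribution 2:** We give an efficient online algorithm with the matching ratio $\Omega(1/\sqrt{\log\log k})$ (Theorem 4). It hides the real execution in a cluster of $m$ executions. For each arm, essentially the whole cluster holds only $O(m+\log\log k)$ claims at a time, and each claim is exercised with probability $2/m$. Thus $m^2\approx\log\log k$ suffices.

**Challenge: Stationary instances and learning.** The standard bandit model is stationary, so the impossibility results leave its approximability open.

**Contribution 3:** For stationary instances we show that a single random threshold vector, drawn once, gives ratio $1/6$ (Theorem 5). We then extend this guarantee to unknown mean rewards (Theorem 6).

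### 1.2 Related Work

Papadigenopoulos & Caramanis (2021) obtain $1-1/e$ for submodular rewards with deterministic delays. Contexts were introduced to blocking bandits by Basu et al. (2021), and time-varying rewards and delays by Bishop et al. (2020). Constant ratios for reusable resources are known in matching, assortment and other packing models (Dickerson et al., 2018; Feng et al., 2025; Aminian et al., 2026). Patel & Wajc (2024) treat linear and submodular buyers in a stationary market. We know of no earlier treatment of subadditive rewards with returning arms.

For items that never return, Dütting et al. (2020) gave an $\Omega(1/\log\log k)$ prophet inequality, and Correa & Cristi (2023) proved that $1/6-\epsilon$ is attainable. MacRury et al. (2026) gave efficient algorithms based on a recursive height sampler. The ratio has since been raised to $1/4$ (arXiv:2612.11643), and one sample per buyer suffices for a constant (Chawla & Dang, 2026).

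We borrow several ideas. Covering a set by coupled executions is due to Feige (2009). Theorem 5 combines the symmetry argument of Correa and Cristi with recursive heights as in MacRury et al.; what it adds is that a static threshold handles arbitrary returns. The tail bound in Lemma 4 is the layered induction of Azar et al. (1999). Valuations defined by covering numbers appear in Feige (2009) and Ezra et al. (2019). Our reductions follow the templates of Feige (1998) and Dobzinski et al. (2010). The hardness gadget and the cluster algorithm are the main new ingredients.

## 2 Preliminaries

There are $k$ arms, forming a set $\mathcal A$, and $T$ rounds. In round $t$, a context $c_t$ is drawn from a finitely supported distribution $\pi_t$, independently across rounds. A context $c$ specifies a reward function $f_c:2^{\mathcal A}\to\mathbb R_{\ge0}$ and a distribution $\mathcal D_c$ on $\{1,\dots,d_{\max}\}^{\mathcal A}$.

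The player sees $c_t$, plays a set $A_t$ of available arms, and earns $f_{c_t}(A_t)$. A vector $D_t\sim\mathcal D_{c_t}$ is drawn with fresh randomness, and each $i\in A_t$ is blocked in rounds $t+1,\dots,t+D_{i,t}-1$. The coordinates of $D_t$ may be arbitrarily correlated.

**Condition 1.** The benchmark $\mathrm{Rew}^*(T)$ is the largest expected reward of a policy that knows all contexts in advance, but does not see $D_t$ before choosing $A_t$.

**Condition 2.** Each $f_c$ is monotone, has $f_c(\emptyset)=0$, and is subadditive: $f_c(S\cup S')\le f_c(S)+f_c(S')$.

A *value query* returns $f_c(S)$. A *demand query* takes prices $\lambda\ge0$ and returns a set maximizing $f_c(S)-\sum_{i\in S}\lambda_i$. The player knows the $\pi_t$ and the marginals of each $\mathcal D_c$, and can sample from $\mathcal D_c$. *Efficient* means expected time polynomial in $k$, $T$, $d_{\max}$ and the encoding length of the data.

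Hereditary constraints are included. If $\mathcal I$ is hereditary and $g$ satisfies Condition 2, then so does
$$f(S)=\max\{g(S'):S'\subseteq S,\ S'\in\mathcal I\}.$$
Demand queries for $f$ can be answered with sets in $\mathcal I$, and our algorithms play only subsets of these answers. With one context and linear $g$, we recover the model of Atsidakou et al. (2021) with an exact oracle.

**Lemma 1 (Covering).** *Let $f$ satisfy Condition 2. Let $R_1,\dots,R_n$ be random sets, each of which includes different arms independently. If $\sum_a\Pr(i\in R_a)\ge1$ for all $i\in S$, then $\sum_a\mathbb E f(R_a)\ge f(S)$.*

*Proof.* For each arm $i$, lay arcs of lengths $\Pr(i\in R_a)$ consecutively around a circle of length one. Choose a uniform point, independently for each arm, and put $i$ in those sets whose arcs contain it. This coupling preserves the law of each $R_a$ and gives $S\subseteq\bigcup_aR_a$. ∎

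## 3 Computational-Unconditional Hardness

Call an instance *deterministic* if each round has one possible context and one fixed delay, common to all arms. Such an instance is an offline scheduling problem. Complete proofs for this section are in Appendix A.

**Theorem 1.** *There is a constant $C$ such that no randomized algorithm making $\mathrm{poly}(k,T)$ value and demand queries achieves ratio $C/\sqrt{\log\log k}$ on deterministic instances.*

*Proof sketch.* The rounds list the nodes of a tree in preorder, and an arm played at a node is blocked throughout its subtree. A random path in the tree gradually reveals the depths at which each arm is wanted. We define the reward of a set as the number of typical plays needed to cover it. If $M$ typical plays cover a request, we find one type of arm that the $M$ underlying schedules have used $2M^2+1$ times, each time in a fraction at least $1/M$. This exceeds their capacity. Each step of this search squares the number of candidate types, so $2^{2^{O(M^2)}}$ arms suffice. We then plant a good schedule whose detection requires solving set disjointness. ∎

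The horizon in Theorem 1 is superpolynomial in $k$. The next result uses instances of polynomial size.

**Theorem 2.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{Rew}^*(T)$ within a factor $\epsilon$ on deterministic instances, even when value and demand queries can be answered in polynomial time.*

Finally, a loss is unavoidable online even with unlimited computation.

**Theorem 3.** *For infinitely many $k$, there is an instance with known, nonrandom delays on which every online policy earns at most $O(1/\sqrt{\log\log\log k})\cdot\mathrm{Rew}^*(T)$.*

## 4 Full-Information Setting

We use the configuration LP, in which each $y_{t,c}$ is a probability distribution over sets of arms:
$$
\mathrm{LP}=\max\sum_{t,c,S}\pi_t(c)\,y_{t,c}(S)f_c(S)
$$
$$
\text{subject to}\quad\sum_{s\le t}\sum_c\pi_s(c)\Pr_{\mathcal D_c}(D_i>t-s)\sum_{S\ni i}y_{s,c}(S)\le1\quad\text{for all }i,t.\tag{1}
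$$

**Lemma 2.** *We have $\mathrm{Rew}^*(T)\le\mathrm{LP}$, and an optimal solution can be computed efficiently.*

Lemmas 2 and 3 are proved in Appendix B.

Fix an optimal $y$. A *request* of round $s$ is a triple $(c,S,D)$, where $c\sim\pi_s$, and then $S\sim y_{s,c}$ and $D\sim\mathcal D_c$ independently. It is *active for $i$ at time $t$* if $s\le t$, $i\in S$ and $D_i>t-s$. A *stream* consists of one independent request per round. By (1), a stream has at most one request active for $i$ at time $t$, in expectation.

The *real stream* consists of the true contexts, the true delay vectors, and sets $S_t\sim y_{t,c_t}$ drawn by the player. We always play a subset of $S_t$. Hence an arm can be blocked only by an earlier real request that is still active for it.

For comparison, (1) allows one to play each requested arm with probability exactly $1/2$, by the attenuation method of Dickerson et al. (2018). This gives ratio $1/2$ for maxima of linear functions, and therefore $\Omega(1/\log k)$ for subadditive functions (Bhawalkar & Roughgarden, 2011).

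### 4.1 General Instances

Set
$$\Lambda=\lceil\log_2\log_2(4k)\rceil,\qquad m=\max\{60,\lceil4\sqrt\Lambda\rceil\},\qquad p=2/m.$$

**Theorem 4.** *The algorithm CLUSTER-ROUNDING is efficient and online, and earns at least $\mathrm{LP}/(4m)=\Omega(1/\sqrt{\log\log k})\cdot\mathrm{Rew}^*(T)$ in expectation.*

**Scores and levels.** Each request of round $s$ carries an independent *score vector* in $\{0,\dots,\Lambda\}^{\mathcal A}$, drawn from a law $Q_s$ specified in Lemma 3. Consider a collection $\mathcal C$ of scored streams, an arm $i$ and a time $t$. Let $N_j$ count the requests of $\mathcal C$ that are active for $i$ at time $t$ and have score at least $j$ for $i$. Define the *level*
$$h_{i,t}(\mathcal C)=\min\{j\ge0:N_j<\tau_j\},\qquad\text{where }\tau_0=6m\text{ and }\tau_j=2\text{ for }j\ge1.$$
Deleting a stream cannot raise the level. A *cluster* is a collection of $m$ independent scored streams.

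**Lemma 3.** *There are efficiently samplable laws $Q_1,\dots,Q_T$ such that, for a cluster $\mathcal C$, the vector $(\min\{h_{i,t}(\mathcal C),\Lambda\})_{i\in\mathcal A}$ has law $Q_t$.*

**Wins and tickets.** Consider a request of round $s$ in stream $a$ of a cluster $\mathcal C$. Let $i$ be an arm of its set, let $q_i$ be its score for $i$, and let $h'=h_{i,s}(\mathcal C\setminus a)$. The request *wins* $i$ if $q_i\ge h'$. Its *ticket* for $i$ is then

- the symbol $\langle s\rangle$, if $h'=0$;
- the number $q_i\in\{1,\dots,\Lambda\}$, if $h'\ge1$.

> **CLUSTER-ROUNDING.** Form a cluster from the real stream and $m-1$ simulated streams. For each pair of an arm and a ticket, toss one independent coin with heads probability $p$. In round $t$, draw $S_t\sim y_{t,c_t}$ and a score vector from $Q_t$. Play each available arm that the real request wins and whose ticket has a coin showing heads.

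The wins of the real stream depend on the delays of the simulated streams only. Thus the algorithm never needs to observe a real delay.

**Lemma 4.** *For a cluster $\mathcal C$, we have $\Pr(h_{i,t}(\mathcal C)>\Lambda)\le1/(4k)$.*

*Proof.* Let $\beta_j=\max_t\Pr(h_{i,t}(\mathcal C)\ge j)$. A sum of independent indicators with mean $\nu$ is at least $n$ with probability at most $\nu^n/n!$. Since $\mathbb EN_0\le m$, this gives $\beta_1\le(e/6)^{6m}\le1/(2m^2)$.

For $1\le j\le\Lambda$, Lemma 3 and (1) give $\mathbb EN_j\le m\beta_j$. A level above $j$ requires $N_j\ge2$, so $\beta_{j+1}\le(m\beta_j)^2$. Equivalently, $m^2\beta_{j+1}\le(m^2\beta_j)^2$. Hence $\beta_{\Lambda+1}\le2^{-2^\Lambda}\le1/(4k)$. ∎

The next lemma holds for every realization of the cluster.

**Lemma 5.** *Fix $\mathcal C$, $i$ and $t$. Let $\mathcal K_a$ be the set of tickets of those requests in stream $a$ that precede round $t$, win $i$, and are active for $i$ at time $t$. Then:*

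1. *Each number belongs to at most two of the sets $\mathcal K_a$.*
2. *After one suitable stream is discarded, the remaining sets contain fewer than $6m$ symbols in total.*

*Proof.* Among the listed requests with numerical ticket $j$, take a latest one, say in round $s$ of stream $a$. All the others were active for $i$ at time $s$. This request saw a level $h'$ with $1\le h'\le j$, so at time $s$ the other streams had $N_j\le N_{h'}<2$. This proves the first claim.

Likewise, take a latest listed request with a symbolic ticket, if there is one. It saw $N_0<6m$ in the other streams. Discarding its stream proves the second claim. ∎

*Proof of Theorem 4.* Fix $t$ and condition on $(c_t,S_t)=(c,S)$. Draw two independent clusters $\mathcal C$ and $\mathcal C'$. For each stream $a\in\mathcal C$, consider the following execution:

- stream $a$ is the real stream before round $t$;
- the streams of $\mathcal C\setminus a$ are the simulated streams;
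- the real request of round $t$ has context $c$, set $S$ and scores $q_i=\min\{h_{i,t}(\mathcal C'),\Lambda\}$.

Define an execution for each $a\in\mathcal C'$ symmetrically. By Lemma 3, each of these $2m$ executions has the conditional law of the actual one.

In execution $a$, let $R_a$ consist of those $i\in S$ that are won in round $t$, whose current ticket shows heads, and whose tickets in $\mathcal K_a$ all show tails. Such an arm is available, so it is played. Given the two clusters, $R_a$ includes arms independently, because different arms use different coins.

By Lemma 4, with probability at least $1/2$ all levels of both clusters at time $t$ are at most $\Lambda$. Fix such clusters and an arm $i\in S$. By symmetry, assume $h_{i,t}(\mathcal C)\le h_{i,t}(\mathcal C')$. Then all $m$ executions $a\in\mathcal C$ win $i$, and they all have the same score $q_i$.

Discard the stream given by Lemma 5(2), and the at most two streams with $q_i\in\mathcal K_a$. In each remaining execution, the current ticket is not in $\mathcal K_a$, so
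$$\Pr(i\in R_a)=p(1-p)^{|\mathcal K_a|}\ge p-p^2|\mathcal K_a|.$$
The remaining sets $\mathcal K_a$ have total size at most $6m+2\Lambda$. Therefore
$$\sum_a\Pr(i\in R_a)\ge p(m-3)-p^2(6m+2\Lambda)=2-\frac{30}m-\frac{8\Lambda}{m^2}\ge1.$$
Applying Lemma 1 and averaging over the clusters gives $2m\,\mathbb E[f_c(A_t)\mid c,S]\ge f_c(S)/2$. It remains to average over $(c,S)$ and sum over $t$. ∎

### 4.2 Stationary Instances

Suppose that $\pi_t=\pi$ for all $t$. We now use one distribution $y_c$ per context, common to all rounds. For a request $(c,S,D)$, consider the program
$$V=\max_y\ \mathbb E f_c(S)\quad\text{subject to}\quad\mathbb E[\mathbf 1\{i\in S\}D_i]\le1\ \text{ for all }i.\tag{2}$$
It is efficiently solvable, and $\mathrm{Rew}^*(T)\le(T+d_{\max})V$ (Appendix B). Fix an optimal solution.

A *snapshot* is a list of independent sets $U_1,\dots,U_{d_{\max}-1}$, where $U_a=\{i\in S:D_i>a\}$ for a fresh request $(c,S,D)$. By (2),
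$$\sum_a\Pr(i\in U_a)=\mathbb E[\mathbf 1\{i\in S\}(D_i-1)]\le1-1/d_{\max}.$$
Take the infinite rooted $(d_{\max}-1)$-ary tree, and label the edges below each node by an independent snapshot. Let $Y_i$ be the length of the longest path from the root all of whose labels contain $i$. Let $\mathcal H$ be the law of the vector $Y$.

The expected number of such paths is at most $\sum_{j\ge0}(1-1/d_{\max})^j=d_{\max}$. Hence $Y$ is almost surely finite, and can be sampled by visiting at most $kd_{\max}$ nodes in expectation. By construction,
$$Y_i=\max\big(\{0\}\cup\{1+Y_i^{(a)}:i\in U_a\}\big),\tag{3}$$
where the $Y^{(a)}\sim\mathcal H$ are independent of each other and of the snapshot.

> **STATIC-THRESHOLD.** Draw $\theta\sim\mathcal H$ once. In round $t$, draw $S_t\sim y_{c_t}$ and a fresh $q_t\sim\mathcal H$. Play the available arms $i\in S_t$ with $q_{i,t}\ge\theta_i$.

**Theorem 5.** *On stationary instances, STATIC-THRESHOLD is efficient and earns at least $V/6$ in expectation in every round. Its ratio is therefore at least $\frac16\cdot\frac T{T+d_{\max}}$.*

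*Proof.* Add fictitious requests and scores before round 1. Fix $t$, and let $X_i$ be the maximum of $1+q_{i,s}$ over the requests $s<t$ that are active for $i$ at time $t$, or $0$ if there are none. By (3), the vectors $X$, $\theta$ and $q_t$ are independent samples of $\mathcal H$. They are also independent of $(c_t,S_t)$.

If $i$ is blocked, some earlier active request had $q_{i,s}\ge\theta_i$, so $X_i>\theta_i$. Consequently
$$A_t\supseteq\{i\in S_t:X_i\le\theta_i\le q_{i,t}\}.$$
The six permutations of the three vectors give six identically distributed sets whose union is $S_t$. Subadditivity yields $6\,\mathbb Ef_{c_t}(A_t)\ge\mathbb Ef_{c_t}(S_t)=V$. ∎

We do not claim that the constant $1/6$ is optimal.

## 5 Bandit Setting

Consider one context and a hereditary family whose sets have size at most $r$. Playing arm $i$ reveals a sample in $[0,1]$ with unknown mean $\mu_i$, independently across rounds. The expected reward of a feasible set is $g_\mu(S)$, where each $g_\mu$ satisfies Condition 2 and has value and demand oracles over the feasible sets.

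As in Wang & Chen (2017), we assume that $g_\mu$ is nondecreasing in $\mu$ and that $|g_\mu(S)-g_{\mu'}(S)|\le\sum_{i\in S}|\mu_i-\mu_i'|$. We normalize $g_0=0$. Unlike the greedy algorithm of Atsidakou et al. (2021), our algorithm uses the horizon and the delay distribution.

**Bandit algorithm.** Work in epochs of $W=\lceil\sqrt{rTd_{\max}/k}\rceil$ playing rounds followed by $d_{\max}$ idle rounds. At the start of an epoch, let $\hat\mu_i$ be the mean of the $n_i$ samples of arm $i$, and set
$$\bar\mu_i=\min\Big\{1,\ \hat\mu_i+\sqrt{\ln(2kT^2)/(2n_i)}\Big\},$$
with $\bar\mu_i=1$ if $n_i=0$. Run STATIC-THRESHOLD afresh for $g_{\bar\mu}$.

**Theorem 6.** *The expected reward $\mathrm{Rew}(T)$ of this algorithm satisfies*
$$\tfrac16\mathrm{Rew}^*(T)-\mathrm{Rew}(T)=O\Big(\sqrt{krT\,(d_{\max}+\ln(kT))}+k+rd_{\max}\Big).$$

The proof is in Appendix C.

## Appendix A. Computational and Unconditional Hardness

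Fix an integer $M\ge6$ and set
$$n=2M^2+1,\qquad B=8^n,\qquad P=B^{2^{n-1}},\qquad w=3\log_2P.$$
Then $nw/B=4.5\,n^2/4^n\le1/M$. In this appendix, $s,t\in[P]$ denote depths in a tree.

### A.1 Hidden Types

A *type* is a subset of $[P]$ of size at most $n$. Let $\mathcal J$ be the set of types, and let $\mathcal J_t$ be the set of types with maximum element $t$. Put $b=Mn^3|\mathcal J|$, and let $U$ be a set of $u=b|\mathcal J|$ arms. Since $|\mathcal J|\le(P+1)^n$,
$$\log\log u=O(M^2).\tag{4}$$

Let $X:U\to\mathcal J$ be uniformly random, subject to each type having exactly $b$ arms. Let $X^t$ be the map $i\mapsto X(i)\cap[t]$. For $I\in\mathcal J_t$, the class $C_I=\{i:X^t(i)=I\}$ is nonempty and is determined by $X^t$. The *profile* of a set $A\subseteq U$ at depth $t$ is the vector
$$\big(|A\cap C_I|/|C_I|\big)_{I\in\mathcal J_t}.$$

A *plan* is a function $z:\mathcal J\setminus\{\emptyset\}\to[0,1]$ such that
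$$\sum_{t\in J}z(J\cap[t])\le2\qquad\text{for all }J\in\mathcal J.\tag{5}$$

**Lemma 6.** *Let $A_1,\dots,A_P\subseteq U$ be pairwise disjoint, with $A_t$ a function of $X^t$. With probability at least $1-1/M$, their profiles together form a plan.*

*Proof.* Let $z$ collect the profiles. Fix $J$ and $t\in J$. Given $X^t$, the arms of type $J$ form a uniformly random $b$-subset of $C_{J\cap[t]}$. The fraction of them that lie in $A_t$ thus has mean $z(J\cap[t])$ and variance at most $1/(4b)$.

By Chebyshev's inequality and a union bound, all these fractions are within $1/n$ of their means, except with probability $n^3|\mathcal J|/(4b)\le1/M$. For each $J$, disjointness implies that the fractions sum to at most one. This gives (5). ∎

### A.2 The Reward Functions

Draw independent sets $R_1,\dots,R_n\subseteq[P]$, where $R_a$ contains each element independently with probability $\rho_a=B^{2^{a-1}}/P$. Let $\mathcal T_0=\{\emptyset\}$, and let $\mathcal T_a$ consist of the sets $\{s_1<\dots<s_a\}$ with $s_j\in R_j$ for all $j$. Then
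$$\mathbb E|\mathcal T_{a-1}|\le\prod_{j<a}B^{2^{j-1}}=B^{2^{a-1}-1}.\tag{6}$$

For a plan $z$ and a type $I$ with $|I|<n$, let
$$Z(I)=\{t>\max I:z(I\cup\{t\})\ge1/M\},$$
where $\max\emptyset=0$. Given $R=(R_1,\dots,R_n)$ and $H\subseteq[P]$, call $z$ *typical at $(t,H)$* if the following holds for all $a\in[n]$ and $I\in\mathcal T_{a-1}$:
$$t\in Z(I)\ \Longrightarrow\ \text{there is }s\in Z(I)\cap R_a\text{ with }s<t\text{ and }s\notin H.\tag{7}$$

For $x\in[0,1]^{\mathcal J_t}$, let $\kappa_{R,t,H}(x)$ be the least number of plans, each typical at $(t,H)$, whose sum is at least $x$ on $\mathcal J_t$. Repetitions are allowed, and the value is $\infty$ if no such plans exist. Define
$$g_{t,H}(x)=\mathbb E_R\min\{1,\kappa_{R,t,H}(x)/M\}.$$
If $x\le x'+x''$, then $\kappa(x)\le\kappa(x')+\kappa(x'')$. Hence $g_{t,H}$, applied to the profile of a set, satisfies Condition 2.

**Lemma 7 (Completeness).** *If $t\in H$, and $x(I)=1$ for all $I\in\mathcal J_t$ with $I\cap H=\{t\}$, then $g_{t,H}(x)=1$.*

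*Proof.* Suppose that, for some $R$, at most $M$ typical plans $z_1,z_2,\dots$ have sum at least $x$. We construct $\emptyset=I_0\subset I_1\subset\dots\subset I_n$ with $I_a\in\mathcal T_a$ and $I_a\subseteq[t-1]\setminus H$.

Given $I_{a-1}$, we have $x(I_{a-1}\cup\{t\})=1$. So some plan $z_j$ has value at least $1/M$ on this set. Applying (7) to $z_j$ gives $s\in R_a\setminus H$ with $\max I_{a-1}<s<t$ and $z_j(I_{a-1}\cup\{s\})\ge1/M$. Put $I_a=I_{a-1}\cup\{s\}$.

We obtain $\sum_j\sum_{a=1}^nz_j(I_a)\ge n/M>2M$. This contradicts (5) for $J=I_n$. ∎

Given $H_1,\dots,H_P\subseteq[P]$, form a graph on $[P]$ by joining $s<t$ whenever $s\in H_t$. Call the sequence *generic* if this graph has no clique of size $w+1$. Independent uniformly random sets fail to be generic with probability at most $P^{w+1}2^{-w(w+1)/2}=P^{-(w+1)/2}\le1/M$.

**Lemma 8 (Soundness).** *For every plan $z$ and every generic sequence, $\sum_tg_{t,H_t}(z|_{\mathcal J_t})\le2P/M$.*

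*Proof.* Fix $a$ and a type $I$ of size $a-1$. For $t\in Z(I)$, let $\delta(t)$ count the $s\in Z(I)$ with $s<t$ and $s\notin H_t$.

At most $w(j+1)$ elements of $Z(I)$ have $\delta(t)\le j$. To see this, color these elements greedily in increasing order with $j+1$ colors, so that $t$ differs in color from every earlier $s\notin H_t$. Each color class is a clique.

Over the choice of $R_a$, the expected number of $t$ that violate (7) for $I$, with $H=H_t$, is therefore
$$\sum_{t\in Z(I)}(1-\rho_a)^{\delta(t)}=\sum_{j\ge0}\rho_a(1-\rho_a)^j\,\big|\{t\in Z(I):\delta(t)\le j\}\big|\le\frac w{\rho_a}.$$
The family $\mathcal T_{a-1}$ is independent of $R_a$. By (6), the expected number of $t$ for which $z$ is not typical at $(t,H_t)$ is at most $nwP/B\le P/M$. Each such $t$ contributes at most $1$. Every other $t$ has $\kappa\le1$ and contributes at most $1/M$. ∎

### A.3 The Instance

Let $L\ge P$ be a number of *labels*, and put $K=\lceil M^2P\ln L\rceil$. There exist maps $H^1,\dots,H^K:[L]\to2^{[P]}$ with two properties:

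- **(a)** For every label $\ell$, the average of $|H^\gamma(\ell)|$ over $\gamma\in[K]$ is at least $P/3$.
- **(b)** For all distinct $\ell_1,\dots,\ell_P$, the sequence $(H^\gamma(\ell_t))_t$ is generic for all but a $2/M$ fraction of the $\gamma$.

Indeed, choose the maps uniformly at random. By Hoeffding's inequality, each of these at most $L+L^P$ requirements fails with probability at most $e^{-2K/M^2}\le L^{-2P}$.

**Arms and rounds.** The arms are $K$ copies of $U$, so $k=uK$. Form the tree whose nodes at depth $t$ are the possible values $v$ of $X^t$, and let $\nu(v)=\Pr(X^t=v)$. The rounds are the nonroot nodes in preorder. Thus $T\le P|\mathcal J|^u\le e^{u^2}$.

**Delays.** The delay in round $v$ is the number of nodes in the subtree rooted at $v$. A schedule is therefore feasible exactly when its sets are disjoint along every root-to-leaf path.

**Rewards.** Each node $v$ has a *menu* $\mathcal L_v\subseteq[L]$. If $v$ has depth $t$, let $x_v^\gamma(A)$ be the profile of $A$ in copy $\gamma$, and set
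$$f_v(A)=\frac{\nu(v)}{PK}\max_{\ell\in\mathcal L_v}\sum_{\gamma}g_{t,H^\gamma(\ell)}\big(x_v^\gamma(A)\big),$$
with $f_v=0$ if the menu is empty. Sums and maxima preserve Condition 2. The total reward of any schedule is at most one.

**Lemma 9.** *If some label lies in every menu, then some schedule earns at least $1/3$. Conversely, take any feasible schedule, and let $\ell_v$ be the least maximizing label at each node with a nonempty menu. The schedule earns at most*
$$5/M+\Pr_X(\text{two nodes on the path of }X\text{ have the same label}).$$

*Proof.* Let $\ell$ be a common label. In copy $\gamma$, put $H=H^\gamma(\ell)$, and at depth $t\in H$ play the arms $i$ with $X^t(i)\cap H=\{t\}$. An arm is played only at depth $\min(X(i)\cap H)$, so the schedule is feasible. By Lemma 7 and (a), it earns at least $1/3$.

For the converse, the reward is the expectation of $\frac1P\sum_tg_{t,H^\gamma(\ell_t)}$ over $X$ and a uniform $\gamma$, where $\ell_t$ is the label at depth $t$ on the path of $X$. For an upper bound, we may give unused labels to the nodes of this path that have empty menus. By Lemma 6, the profiles fail to form a plan with probability at most $1/M$. If the labels are distinct, (b) shows that the sequence is not generic with probability at most $2/M$. When the labels are distinct and neither failure occurs, Lemma 8 bounds the value by $2/M$. ∎

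### A.4 Proof of Theorem 1

We use the following result of Chakrabarti et al. (2003). Suppose that $P$ players hold subsets of $[L]$, which are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing these cases with bounded error requires $\Omega(L/(P\log P))$ bits of randomized blackboard communication.

Take $L=2^{u^3}$, and let every menu at depth $t$ be the set of player $t$. Then $k\le u^5$, so $M=\Omega(\sqrt{\log\log k})$ by (4). By Lemma 9, the optimum is at least $1/3$ in the intersecting case and at most $5/M$ in the disjoint case.

All reward values are rationals with $\mathrm{poly}(k)$ bits. Player $t$ can therefore answer any query about a round of depth $t$ with $\mathrm{poly}(k)$ bits.

Suppose that an algorithm has ratio $18/M$ and makes $Q$ queries. In the intersecting case its expected reward is at least $6/M$, so it earns more than $5/M$ with probability at least $1/M$. The players simulate it $O(M)$ times and evaluate its schedules. This solves disjointness with $(Q+T)\,\mathrm{poly}(k)$ bits. Hence $Q\ge2^{u^3/2}$ for large $M$, whereas $kT\le e^{O(u^2)}$. ∎

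The LP is solvable with polynomially many queries, so its value cannot distinguish the two cases either. Together with Theorem 4, this shows that its worst-case integrality gap is $\Theta(\sqrt{\log\log k})$.

### A.5 Proof of Theorem 2

We use the multi-prover system of Feige (1998, Lemma 2.3.1). An instance consists of disjoint sets of questions $V_1,\dots,V_P$ and a multiset $E$ of tuples in $V_1\times\dots\times V_P$. Each question $q$ has at most $L$ answers. For each tuple $e\ni q$, a map $\phi_{e,q}$ sends these answers to labels in $[L]$. For every $P$ and $\eta>0$, there is a constant $L\ge P$ for which it is NP-hard to distinguish the following cases:

- Some assignment of answers makes all $P$ labels agree in every tuple.
- Under every assignment, at most an $\eta$ fraction of the tuples have two equal labels.

Take $\eta=1/M$. Use one copy of $U$ for each pair $(\gamma,e)$. Replace each node $v$ of depth $t$ by a block of rounds $(v,q)$, one for each $q\in V_t$. An arm played in this block stays blocked through the last block of the subtree of $v$. Set
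$$f_{v,q}(A)=\frac{\nu(v)}{PK|E|}\max_{\sigma}\sum_{e\ni q}\sum_\gamma g_{t,H^\gamma(\phi_{e,q}(\sigma))}\big(x_v^{\gamma,e}(A)\big),$$
where $\sigma$ ranges over the answers to $q$.

For fixed $M$, the tree, the maps $H^\gamma$ and the values of the functions $g$ are tables of constant size. The reduction is therefore polynomial. To answer a demand query, enumerate $\sigma$ and optimize separately over each copy of $U$.

Each copy affects the reward of only one round per block. In the first case, apply the schedule of Lemma 9 to each tuple with its common label. This earns at least $1/3$. In the second case, the maximizing answers along any fixed path form an assignment, so all but an $\eta$ fraction of the tuples have distinct labels on that path. The proof of Lemma 9, averaged over $e$, bounds the reward by $6/M$. Choose $M>18/\epsilon$. ∎

### A.6 Proof of Theorem 3

Let $\eta=1/(MP^2)$ and $L=\lceil3\eta^{-T}\rceil$. This is well defined because the tree does not depend on $L$. The context of round $v$ is a random menu that contains each label independently with probability $\eta$.

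With probability at least $1-e^{-3}$, some label lies in all menus. Lemma 9 then gives $\mathrm{Rew}^*(T)\ge1/4$.

For an online policy, $\ell_v$ is independent of all later menus, so it lies in the menu of a given descendant with probability $\eta$. A given path thus has a repeated label with probability at most $P^2\eta=1/M$. By Lemma 9, the policy earns at most $6/M$ in expectation.

Finally, $k=uK\le e^{O(u^2)}$, so (4) gives $M=\Omega(\sqrt{\log\log\log k})$. ∎

## Appendix B. Full-Information Setting

*Proof of Lemma 2.* For an optimal policy, set $y_{t,c}(S)=\Pr(A_t^*=S\mid c_t=c)$. For fixed $i$ and $t$, the events $\{i\in A_s^*,\ D_{i,s}>t-s\}$ with $s\le t$ are disjoint. By Condition 1, $D_s$ is independent of $A_s^*$ given $c_s$. Taking probabilities gives (1), and the objective equals $\mathrm{Rew}^*(T)$.

Let $\lambda_{i,t}\ge0$ be the dual variables of (1). Separating the dual constraints of a pair $(s,c)$ is a demand query with prices $\sum_{t\ge s}\lambda_{i,t}\Pr_{\mathcal D_c}(D_i>t-s)$. The ellipsoid method thus finds an optimal solution of polynomial support. ∎

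**The stationary program.** Program (2) is solved in the same way. Every policy satisfies $\sum_t\mathbf 1\{i\in A_t^*\}D_{i,t}\le T+d_{\max}$. Set
$$y_c(S)=\frac1{T+d_{\max}}\sum_t\Pr(A_t^*=S\mid c_t=c)\qquad\text{for }S\ne\emptyset,$$
and put the remaining mass on $\emptyset$. By Condition 1, this solution is feasible, and its value is $\mathrm{Rew}^*(T)/(T+d_{\max})$.

*Proof of Lemma 3.* Let $Q_t^0$ be the point mass at zero. For $j\ge1$, let $Q_t^j$ be the law of $(\min\{h_{i,t}(\mathcal C),j\})_i$ when the scores of round $s$ are drawn from $Q_s^{j-1}$.

The value $\min\{h,j\}$ is determined by $N_0,\dots,N_{j-1}$, and hence by the scores truncated at $j-1$. By induction on $j$, truncating a sample of $Q_t^{j+1}$ at $j$ gives a sample of $Q_t^j$. It follows that the laws $Q_t=Q_t^\Lambda$ have the required property.

To sample the coordinates of $Q_t^j$ in a set $G\subseteq\mathcal A$, generate $m$ streams up to round $t$. For each request, say of round $s$, let $G'$ be the set of arms in $G$ for which it is active at time $t$. If $G'\ne\emptyset$, recursively sample the coordinates of $Q_s^{j-1}$ in $G'$.

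By (1), the expected number of calls at recursion depth $d$ that contain a given arm is at most $m^d$. The expected total number of calls is thus at most $k(\Lambda+1)m^\Lambda=k^{1+o(1)}$. ∎

## Appendix C. Bandit Setting: Omitted Proofs

*Proof of Theorem 6.* Let $\mathcal N$ be the event that, for every arm and every $n\le T$, the mean of its first $n$ samples is within $\sqrt{\ln(2kT^2)/(2n)}$ of the true mean. Hoeffding's inequality gives $\Pr(\mathcal N)\ge1-1/T$.

Let $V(\mu)\le r$ be the value of (2) for $g_\mu$. On $\mathcal N$ we have $\bar\mu\ge\mu$, and hence $V(\bar\mu)\ge V(\mu)$. All arms are available when an epoch starts. Applying Theorem 5 conditionally on the past gives
$$\mathbb E\,g_{\bar\mu}(A_t)\ge(1-1/T)\,V(\mu)/6$$
in each playing round. There are at least $T-Td_{\max}/W$ playing rounds.

When an arm is played for the $j$th time, its index is based on at least $j-W$ samples. There are at most $rT$ plays in total. On $\mathcal N$, smoothness and the Cauchy–Schwarz inequality therefore give
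$$\sum_t\big(g_{\bar\mu}(A_t)-g_\mu(A_t)\big)\le kW+O\big(\sqrt{krT\ln(kT)}\big).$$
The complement of $\mathcal N$ adds at most $r$ in expectation. Since $\mathrm{Rew}^*(T)\le(T+d_{\max})V(\mu)$, the regret is
$$O\Big(rd_{\max}+\frac{rTd_{\max}}W+kW+\sqrt{krT\ln(kT)}\Big).$$
Substituting the value of $W$ completes the proof. ∎
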